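# THE MINIMAX COST OF AN FDR-CONTROLLED LEADERBOARD UNDER WEAK STOCHASTIC TRANSITIVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A leaderboard of $M$ models asserts some of the $m=M(M-1)$ directed claims "$i$ beats $j$". We ask how many adaptively chosen comparisons are needed to control the false discovery rate (FDR) at level $\alpha$ while missing, in expectation, at most $k$ claims of margin at least $\gamma$. Outcomes are independent and bounded. The only structural assumption is that the models can be ranked, with ties and arbitrarily small margins allowed. For $\alpha\le1/10$, $\gamma\le1/2$ and $0<k\le m/80$, we prove that the minimax expected budget, over all allocations and all rejection rules, is
$$\Theta\Big(\frac{m}{\gamma^2}\log\Big(1+\frac{M}{\alpha k}\Big)\Big),$$
with universal constants. One anytime-valid protocol, given $\alpha$ and $\gamma$, attains this budget for every $k$ and always reports a partial order. For fixed $\alpha$, $\gamma$ and $k/m$, the budget is linear in $M$. In the same minimax sense, familywise error control needs order $M^2\log M$ comparisons. Procedures that remain valid without the ranking assumption, including e-BH on pairwise e-processes, need order $M^2$. The optimal protocol searches over all rankings. For fixed $\alpha$ and $k/m$, we also obtain a linear budget and a transitive report in polynomial time.

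## 1 INTRODUCTION

The number of claims on a leaderboard grows quadratically with the number of models, and every comparison costs a human vote or a judge call. Anonymous (2027) treats the task as sequential multiple testing. That paper obtains FDR control at any stopping time from pairwise e-processes and e-BH (Wang & Ramdas, 2022), and shows that power depends heavily on allocation.

Two questions remain. The first is the budget that the best allocation needs. The lower bound in that paper covers uniform and top-$k$ sampling, and requires fewer than $1/\alpha$ true claims. The second is the value of transitivity. Closing an e-BH report under transitivity can destroy its guarantee, so that paper certifies orders through familywise error rate (FWER) control.

We answer both questions in the minimax sense. The answer has a simple reading:

> *At FDR level $\alpha\ge 1/M$, a ranked leaderboard has about $M/\alpha$ effective hypotheses.*

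To see why FDR and FWER differ here, suppose every model in one half of the field beats every model in the other half. Any unexamined cross pair could be the one exception, so an error-free report must examine nearly all of them. In contrast, a ranking that reverses a constant fraction of the cross pairs must contradict many pairs in a random sample of size $O(M)$. An FDR guarantee can therefore cover claims that were never tested and that no chain of tested claims implies.

Our contributions are as follows.

1. We give an anytime-valid protocol for ranked instances whose reports are transitively closed (Theorem 1). A converse over arbitrary allocations matches its expected budget in all four parameters (Theorem 2).
2. We determine the minimax budgets for FWER control and for FDR control without the ranking assumption (Proposition 1). Table 1 compares the three.
3. We give a polynomial-time protocol whose budget is within a factor $O(\alpha^{-1}\log^3(m/(\alpha k)))$ of optimal. Its report can be made transitive when $\alpha$ and $k/m$ are fixed (Theorem 3).

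**Table 1:** Minimax expected budgets, up to universal constants, for $\alpha\le1/10$, $\gamma\le1/2$ and $k\le m/80$.

| Guarantee | Budget | Fixed $\alpha,\gamma,k/m$ |
|---|---|---|
| FWER on ranked instances ($k\ge1$) | $m\gamma^{-2}\log(M/\alpha)$ | $M^2\log M$ |
| FDR on all instances | $m\gamma^{-2}\log(m/(\alpha k))$ | $M^2$ |
| FDR on ranked instances | $m\gamma^{-2}\log(1+M/(\alpha k))$ | $M$ |

## 2 RANKED LEADERBOARD MODEL

Let $M\ge2$, and let $\mathcal H$ be the set of $m$ ordered pairs of distinct models. Comparing $h=(i,j)$ returns an independent draw from a fixed law on $[-1,1]$ with mean $\mu_{ij}$. Comparing $(j,i)$ returns the negative of such a draw. The evaluator chooses each pair using past outcomes and its own randomness.

The true claims and the claims of margin at least $\gamma$ are
$$\sigma^\star=\{h:\mu_h>0\},\qquad G_\gamma=\{h:\mu_h\ge\gamma\}.$$
A report $R\subseteq\mathcal H$ has false discovery proportion $\mathrm{FDP}(R)=|R\setminus\sigma^\star|/\max(|R|,1)$. There is no indifference zone: a claim about a tied pair is false, and so is a claim that is wrong by a tiny margin.

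A *ranking* is a set $\{(i,j):r_i>r_j\}$ with $r\in\mathbb R^M$, so ties are allowed. An instance is *ranked* if $\sigma^\star$ is a ranking. This is weak stochastic transitivity: $\mu_{ij}\ge0$ and $\mu_{jl}\ge0$ imply $\mu_{il}\ge0$. It restricts only the signs of the margins.

Let $T^\star=T^\star(M,\alpha,k,\gamma)$ be the infimum of those $T$ for which some procedure, stopping after $\tau$ comparisons and reporting $R$, satisfies
$$\mathbb E\tau\le T,\qquad \mathbb E\,\mathrm{FDP}(R)\le\alpha,\qquad \mathbb E|G_\gamma\setminus R|\le k\tag{1}$$
on every ranked instance.

Throughout, $0<\alpha\le1/10$ and $0<\gamma\le1/2$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and
$$B(k)=\frac m{\gamma^2}\log\Big(1+\frac M{\alpha k}\Big).$$

## 3 FAMILYWISE AND ASSUMPTION-FREE INFERENCE NEED QUADRATIC BUDGETS

Two variants of (1) describe the guarantees of existing protocols. Define $T^{\rm free}$ by additionally requiring FDR control on unranked instances. Define $T^{\rm FWER}$ by replacing the FDR condition with $\Pr(R\not\subseteq\sigma^\star)\le\alpha$.

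**Proposition 1 (Quadratic budgets).** *For $0<k\le m/80$,*
$$T^{\rm free}\asymp\frac m{\gamma^2}\log\frac m{\alpha k}.$$
*For $1\le k\le m/80$,*
$$T^{\rm FWER}\asymp\frac m{\gamma^2}\log\frac M\alpha.$$
*The proof is in Appendix E.*

The first bound applies to e-BH on pairwise e-processes under every allocation. The second is attained by Bonferroni testing of all pairs. In the worst case, transitivity therefore saves an FWER procedure only a constant factor.

## 4 ANYTIME-VALID FDR VIA CONFIDENCE SETS OF RANKINGS

The protocol has three layers. A sequential probe tests one pair. A screening routine uses probes to build a confidence set of rankings. A reporting routine selects some rankings from that set and publishes the claims on which they agree. Every call uses fresh comparisons.

### 4.1 Sequential Probes

**Lemma 1 (Probe).** *For $\eta\in(0,1/2]$ and $f\in(0,1]$ there is a sequential test $\mathrm{Probe}(h,\gamma,\eta,f)$ with the following properties.*

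1. *If $\mu_h\ge\gamma$, it flags $h$ with probability at least $1-\eta$.*
2. *If $\mu_h\le0$, it flags $h$ with probability at most $f$.*
3. *It always uses $\lesssim\gamma^{-2}\log(1/(\eta f))$ comparisons. If $\mu_h<\gamma/2$, it uses $\lesssim\gamma^{-2}\log(1/\eta)$ in expectation.*

*The proof is in Appendix A.*

A stringent null level $f$ is thus expensive only on pairs in $G_{\gamma/2}$.

### 4.2 Screening

Given $W\subseteq\mathcal H$ and $\kappa>0$, we want a set of rankings that contains $\sigma^\star$ and whose members each omit at most $\kappa$ claims of $G_\gamma\cap W$. Let $K=640$.

**$\mathrm{Screen}(W,\kappa,\gamma)$** uses the first case that applies.

- **Trivial case, $\kappa\ge m$.** Return all rankings.
- **Exhaustive case, $\kappa<4K\sqrt M$.** Probe every $h\in W$ with $\eta=f=\kappa/m^2$. Return the rankings that contain every flagged pair.
- **Recursive case.** Set $\bar\kappa=\max(\kappa,KM)$, $\rho=KM/\bar\kappa$ and $\theta=\kappa/\bar\kappa$.
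  1. Compute $\mathcal V'=\mathrm{Screen}(W,8\bar\kappa,\gamma/2)$.
  2. Let $(f_h)$ maximize $\sum_{h\in W}\log f_h$ over
  $$\mathcal C=\Big\{f\in[0,1]^W:\ \sum_{h\in W\setminus\sigma}f_h\le8\bar\kappa\ \text{ for all }\sigma\in\mathcal V'\Big\}.$$
  3. Select each $h\in W$ independently with probability $\rho$. On each selected pair, run $\mathrm{Probe}(h,\gamma,\theta^4/32,\theta f_h/(64K))$. Let $D$ be the flagged set.
  4. Return $\{\sigma:|D\setminus\sigma|\le\theta M\}$.

**Proposition 2 (Confidence set).** *On a ranked instance, $\mathrm{Screen}(W,\kappa,\gamma)$ uses $\lesssim|W|\gamma^{-2}\log(1+M/\kappa)$ comparisons in expectation. With probability at least $1-\kappa/m$, its output $\mathcal V$ satisfies*
$$\sigma^\star\in\mathcal V,\qquad |(G_\gamma\cap W)\setminus\sigma|\le\kappa\quad\text{for all }\sigma\in\mathcal V.\tag{2}$$
*The proof is in Appendices B and C.*

Two devices remove logarithmic factors. First, we count rankings through degree vectors, which avoids the logarithm in generic VC bounds. Second, Step 2 assigns each pair its own null level. Its constraints limit false flags under every plausible ranking. Its optimality condition bounds $\sum_{h\in G_{\gamma/2}\cap W}1/f_h$ by $|W|$ whenever the coarser call succeeds, although $G_{\gamma/2}$ is unknown.

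### 4.3 Transitively Closed Reports

**$\mathrm{Report}(\alpha,k,\gamma)$** starts from $P_0=\mathcal H$ and runs phases $j=0,1,\dots$

1. Set $\kappa_j=\alpha k2^{-j/2}/24$ and $\mathcal V_j=\mathrm{Screen}(P_j,\kappa_j,\gamma)$. If $P_j$ or $\mathcal V_j$ is empty, return $\varnothing$.
2. Set $P=P_j$. While $|P|>|P_j|/2$ and some $\sigma\in\mathcal V_j$ has $|P\setminus\sigma|>\frac\alpha2|P|$, replace $P$ by $P\cap\sigma$.
3. If $|P|>|P_j|/2$, return $P$. Otherwise continue with $P_{j+1}=P$.

**Proposition 3 (Closure-level guarantee).** *Let $0<k\le m$. The output $R$ of $\mathrm{Report}$ is always a strict partial order. On a ranked instance, the expected number of comparisons is $\lesssim B(k)$, and with probability at least $1-\alpha k/(7m)$,*
$$\mathrm{FDP}(R)\le\alpha/2,\qquad|G_\gamma\setminus R|\le k/2.\tag{3}$$
*The proof is in Appendix D.*

Each intersection removes more than an $\alpha/2$ fraction of the candidate claims, but few claims of large margin. As the candidate set shrinks, the budget moves to the survivors, which are screened more accurately at lower total cost.

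### 4.4 The Anytime Protocol

Let $k_0=m$ and define $k_{r+1}$ by $B(k_{r+1})=2B(k_r)$. Run $\mathrm{Report}(\alpha,k_r,\gamma)$ for $r=0,1,\dots$ in succession. After $t$ comparisons, publish the latest completed report $R_t$, or $\varnothing$ if there is none.

**Theorem 1 (Anytime-valid partial orders).** *Every $R_t$ is a strict partial order. On every ranked instance,*
$$\mathbb E\sup_t\mathrm{FDP}(R_t)\le\alpha.$$
*Moreover, for every $0<k\le m$ there is a stopping time $\tau_k$ such that, on every ranked instance,*
$$\mathbb E\tau_k\lesssim B(k),\qquad\mathbb E\sup_{t\ge\tau_k}|G_\gamma\setminus R_t|\le k.$$
*The proof is in Appendix D.*

The supremum gives FDR control under any data-dependent stopping rule. The input $\gamma$ sets the power target, and validity holds whatever the actual margins are.

## 5 THE MINIMAX DISCOVERY BUDGET

### 5.1 A Converse over Arbitrary Allocations

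**Theorem 2 (Minimax budget).** *For $\alpha\le1/10$, $\gamma\le1/2$ and $0<k\le m/80$,*
$$T^\star(M,\alpha,k,\gamma)\asymp\frac m{\gamma^2}\log\Big(1+\frac M{\alpha k}\Big).$$
*The lower bound holds even if (1) is required only for strict total orders with $\pm1$ outcomes. The upper bound is Theorem 1, and the lower bound is proved in Appendix E.*

The definition of $T^\star$ asks for neither anytime validity nor transitive reports, so both come at no cost beyond a constant factor. For $k=\beta m$ with $\beta\le1/80$ and $\alpha\beta M\ge1$, the formula becomes
$$T^\star\asymp\frac M{\alpha\beta\gamma^2}.$$

The factor $1/\alpha$ comes from the following construction. Divide half of the models into about $1/\alpha$ groups. Give each group its own set of opponents against which its margins are nearly zero. Any one group could really lose to all of those opponents, and the data cannot reveal which. The evaluator must therefore approximately learn every group's set, which takes about $M/\alpha$ separate decisions.

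**Remark (Power).** Suppose a ranked instance has $s\ge1$ true claims, all of margin at least $\gamma$. Taking $k=\beta s$ in Theorem 1 gives power $1-\beta$ after $O(mM/(\alpha\beta s\gamma^2))$ expected comparisons. This includes the cost of locating the true claims, and the running protocol need not know $s$.

### 5.2 Polynomial-Time Protocols

$\mathrm{Screen}$ and $\mathrm{Report}$ search over all rankings. A semidefinite relaxation avoids this search at some cost in comparisons.

**Theorem 3 (Polynomial time).** *Let $0<k\le m/80$ and $L=\log(m/(\alpha k))$.*

*(a) A procedure running in time polynomial in $M,1/\alpha,1/\gamma,1/k$ satisfies (1) on all ranked instances with $T\lesssim\alpha^{-1}L^3B(k)$. Its report need not be transitive.*

*(b) Fix $\alpha$ and $\beta=k/m$. A procedure running in time polynomial in $M$ and $1/\gamma$ satisfies (1) on all ranked instances with $T=O_{\alpha,\beta}(M/\gamma^2)$, and always reports a strict partial order.*

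*The proof is in Appendix F.*

## 6 RELATED WORK

Adaptive sampling with FDR control is studied by Jamieson & Jain (2018), Xu et al. (2021) and Lin et al. (2026). Lin et al. match upper and lower bounds for full discovery of Gaussian means up to logarithms. These methods do not use logical relations among hypotheses. Anonymous (2027) introduced the leaderboard formulation used here.

Khosravi & Huo (2026) build anytime confidence sets of rankings from shared benchmark items and report what all surviving rankings agree on, which controls FWER. Taeb et al. (2023) bound expected false discoveries in model selection over posets, including rankings. Under weak stochastic transitivity, even finding an approximately best item can take $\Omega(M^2)$ comparisons (Falahatgar et al., 2018). On the other hand, VC arguments show that $O_\varepsilon(M)$ random comparisons suffice to fit an order with excess prediction error $\varepsilon$ (see Ailon, 2012; Daliri & Mackey, 2026). Such an order has no FDR guarantee when many pairs are tied or nearly tied.

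The closest technical precedent is the iterated intersection of plausible classifiers. Goldwasser et al. (2020) use it for selective prediction, and Lee et al. (2026) use it for learning from positive examples. Lee et al. obtain additive error $\varepsilon$ from $\widetilde O(\mathrm{VC}/\varepsilon^2)$ noiseless samples. Step 2 of $\mathrm{Report}$ and the rounding in Theorem 3(b) adapt this idea. What we add is control of relative error from noisy comparisons, an allocation that loses no logarithmic factor, and the matching converse.

We also use several established tools:

- FDP bounds from confidence sets of null configurations (Goeman & Solari, 2011).
- Early abandonment of unpromising tests (Malloy & Nowak, 2014).
- Proportional fairness, the objective in Step 2 of $\mathrm{Screen}$ (Kelly, 1997).
- Identification of acyclic orientations by their degrees (see Manber & Tompa, 1984).
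- Ghost samples and the counting of shallow sets (Haussler & Welzl, 1987; Chan et al., 2012).
- Dyadic factorization of order matrices (Hazan et al., 2012), and Grothendieck's inequality for sparse random matrices (Guédon & Vershynin, 2016).

## LIMITATIONS

Validity relies on the ranking assumption, which real preferences can violate. Proposition 1 shows that it cannot simply be dropped. We assume independent draws from fixed laws, which is stronger than the conditional-mean null of Anonymous (2027). Budgets are worst-case expectations. The hard instances contain vanishing margins, and parametric models may be cheaper. Successive reports need not be nested.

The constants are large and unoptimized, and we report no experiments, so we do not claim savings at present leaderboard sizes. We leave open whether the exact rate of Theorem 2 is attainable in polynomial time.

## A SEQUENTIAL PROBES

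*Proof of Lemma 1.* Let $X_1,X_2,\dots$ be comparisons of $h$, and put
$$S_n=\sum_{i\le n}(X_i-3\gamma/4),\qquad a=2\gamma^{-1}\log(1/\eta),\qquad N=\lceil4\gamma^{-2}\log(1/(f\eta^2))\rceil.$$
Stop without flagging at the first $n\le N$ with $S_n\le-a$. If there is no such $n$, flag $h$ at time $N$. Hoeffding's lemma gives $\mathbb Ee^{\lambda(X_i-\mu_h)}\le e^{\lambda^2/2}$ for all real $\lambda$.

If $\mu_h\ge\gamma$, then $e^{-\gamma S_n/2}$ is a supermartingale. By Ville's inequality, the probe fails to flag with probability at most $e^{-\gamma a/2}=\eta$.

If $\mu_h\le0$, Markov's inequality for $e^{3\gamma S_N/4}$ gives
$$\Pr(S_N>-a)\le\eta^{-3/2}e^{-9\gamma^2N/32}\le f.$$

The stopping time $\nu$ is at most $N$, and $S_\nu\ge-a-2$. If $\mu_h<\gamma/2$, Wald's identity gives $\mathbb ES_\nu\le-\gamma\,\mathbb E\nu/4$. Hence $\mathbb E\nu\le4(a+2)/\gamma$. □

## B COUNTING RANKINGS

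Let $F$ be a subset of some ranking, and let $\mathcal E(F)=\{F\setminus\sigma:\sigma\text{ a ranking}\}$.

**Lemma B.1 (Few rankings omit few claims).** *For $0<u\le1/2$,*
$$\sum_{E\in\mathcal E(F)}u^{2|E|}\le e^{3uM}.$$

*Proof.* For $E\subseteq F$, put $z(E)=\sum_{(i,j)\in E}(e_i-e_j)\in\mathbb Z^M$. We first show that $z$ is injective on $\mathcal E(F)$.

Let $E=F\setminus\sigma$. Let $r$ define $\sigma$, and let $r^\star$ define a ranking containing $F$. For small $\varepsilon>0$, the vector $x=r-\varepsilon r^\star$ has $x_i-x_j<0$ on $E$ and $x_i-x_j>0$ on $F\setminus E$. So $E$ is the unique minimizer of $\langle x,z(E')\rangle$ over $E'\subseteq F$, and no other subset of $F$ has the same image.

Since $\|z(E)\|_1\le2|E|$, the sum is at most
$$\sum_{z\in\mathbb Z^M}u^{\|z\|_1}=\Big(\frac{1+u}{1-u}\Big)^M\le e^{3uM}.\qquad\square$$

**Lemma B.2 (A sample detects every bad ranking).** *Let $0<\theta\le1$ and $d=\theta M$. Suppose $D\subseteq F$ omits the elements of $F$ independently, each with probability at most $\eta=\theta^4/32$. Then*
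$$\Pr\big(\exists\sigma:\ |F\setminus\sigma|\ge5d,\ |D\setminus\sigma|\le d\big)\le e^{-d}.$$

*Proof.* Take $u=\theta/2$, so that $2\eta=u^4$. For $E\in\mathcal E(F)$ with $|E|\ge5d$,
$$\Pr(|E\cap D|\le d)\le\eta^{-d}\,\mathbb E\eta^{|E\cap D|}\le\eta^{-d}(2\eta)^{|E|}\le\eta^{-d}u^{10d}u^{2|E|}.$$
By Lemma B.1, the sum over such $E$ is at most $(2u^6e^{3/2})^d\le e^{-d}$. □

## C ANALYSIS OF SCREENING

*Proof of Proposition 2.* Say that a call *succeeds* if (2) holds. The trivial case always succeeds and costs nothing.

The exhaustive case succeeds if every pair of $G_\gamma\cap W$ is flagged and no false claim is flagged. By a union bound, this has probability at least $1-\kappa/m$. For the cost, put $x=M/\kappa>\sqrt M/(4K)$. Then $x>1/(4K)$ and $m^2/\kappa\le M^3x\le(4K)^6x^7$. Thus $\log(m^2/\kappa)\lesssim\log(1+x)$, and Lemma 1 gives the bound.

Now consider the recursive case, and put $d=\theta M$. Here $4K\sqrt M\le\kappa<m$, which forces $M\ge16$. Therefore $d=\min(M,\kappa/K)\ge4\sqrt M$. Every nested call is recursive or trivial. At most $M$ calls in the chain are recursive, because $\kappa$ grows at least eightfold each time. The maximizer $f$ has positive coordinates, because $\mathcal C$ is compact and contains a positive vector. Given $\mathcal V'$, the events $\{h\in D\}$ are independent.

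*Step 1 (coverage).* Suppose $\sigma^\star\in\mathcal V'$. The constraint for $\sigma^\star$ in $\mathcal C$ bounds the conditional mean of $|D\setminus\sigma^\star|$ by
$$\rho\cdot\frac\theta{64K}\cdot8\bar\kappa=\frac d8.$$
By the Chernoff bound, $\sigma^\star$ is excluded with probability at most $(e/8)^d\le e^{-d}$.

*Step 2 (accuracy).* Condition on $\mathcal V'$ and let $F=G_\gamma\cap W$. We show that, with probability at least $1-2e^{-d}$, no ranking has both $|F\setminus\sigma|>\kappa$ and $|D\setminus\sigma|\le d$.

If $\kappa<KM$, then $\rho=1$ and $\kappa=Kd\ge5d$. Lemma B.2 applies directly to $D\cap F$.

If $\kappa\ge KM$, then $\theta=1$ and $d=M$. Each element of $F$ lies in $D$ with probability at least $p=\rho/2$. For the analysis, thin $D\cap F$ to a set $D_0$ that contains each element of $F$ independently with probability exactly $p$. Let $D_1$ be an independent sample of $F$ at rate $p/32$, and put $F'=D_0\cup D_1$.

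Let $\mathcal A$ be the event that some $\sigma$ has $|F\setminus\sigma|>\kappa$ and $|D_0\setminus\sigma|\le M$. It suffices to bound $\Pr(\mathcal A)$. On $\mathcal A$, choose such a $\sigma$ as a function of $D_0$. Then $|D_1\setminus\sigma|$ is binomial with mean greater than $\rho\kappa/64=10M$. By Chebyshev's inequality, it is at least $5M$ with probability at least $1/2$. Hence
$$\Pr(\mathcal A)\le2\Pr\big(\exists\sigma:\ |F'\setminus\sigma|\ge5M,\ |D_0\setminus\sigma|\le M\big).$$
Given $F'$, the set $D_0$ omits the elements of $F'$ independently, each with probability at most $1/32$. Lemma B.2 with $\theta=1$ now gives $\Pr(\mathcal A)\le2e^{-M}$.

*Step 3 (failure probability).* Given that its nested call succeeds, a recursive call fails with probability at most $3e^{-4\sqrt M}\le3M^{-4}$. Summing along the chain, each recursive call fails with probability at most $3M^{-3}\le1/m\le\kappa/m$.

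*Step 4 (the null levels are affordable).* First-order optimality of $f$ on the convex set $\mathcal C$ gives
$$\sum_{h\in W}g_h/f_h\le|W|\qquad\text{for every }g\in\mathcal C.$$
Each coordinate vector lies in $\mathcal C$, so $1/f_h\le m$ always. If the nested call succeeds, the indicator of $G_{\gamma/2}\cap W$ also lies in $\mathcal C$, by (2). That call fails with probability at most $1/m$, so
$$\mathbb E\sum_{h\in G_{\gamma/2}\cap W}\frac1{f_h}\le|W|+\frac1m\cdot m|W|=2|W|.$$

*Step 5 (cost).* By Lemma 1, a selected pair outside $G_{\gamma/2}$ costs $\lesssim\gamma^{-2}\log(2/\theta)$ in expectation. A selected pair inside costs $\lesssim\gamma^{-2}(\log(2/\theta)+1/f_h)$. By Step 4, the probes of the outermost call cost $\lesssim\rho|W|\gamma^{-2}\log(2/\theta)$ in expectation.

The $i$-th nested call, if it is recursive, has margin $2^{-i}\gamma$, selection rate $8^{-i}\rho$ and $\theta=1$. Its own probes therefore cost $\lesssim2^{-i}\rho|W|\gamma^{-2}$, and these costs sum geometrically.

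Finally, $\rho\log(2/\theta)$ equals $(KM/\kappa)\log2$ when $\kappa\ge KM$, and $\log(2KM/\kappa)$ otherwise. In both cases it is $\lesssim\log(1+M/\kappa)$. □

## D CLOSURE AND ANYTIME VALIDITY

Here and below we use
$$\log(1+\lambda x)\le\lambda\log(1+x)\qquad(\lambda\ge1,\ x\ge0).\tag{4}$$

*Proof of Proposition 3.* Since $|P_j|\le2^{-j}m$, the routine terminates. Every ranking omits at least half of $\mathcal H$, so phase 0 performs an intersection unless $\mathcal V_0$ is empty. The output is thus empty or an intersection of rankings. In either case it is a strict partial order.

Apply Proposition 2 conditionally on each $P_j$. By (4), phase $j$ costs
$$\lesssim2^{-j}m\gamma^{-2}\log\big(1+24\cdot2^{j/2}M/(\alpha k)\big)\lesssim2^{-j/2}B(k)$$
in expectation. The total is $\lesssim B(k)$.

We have $\sum_j\kappa_j\le\alpha k/7$, so all screening calls succeed with probability at least $1-\alpha k/(7m)$. Assume that they do. A nonempty output $P$ from phase $j$ has $|P\setminus\sigma|\le\alpha|P|/2$ for every $\sigma\in\mathcal V_j$, including $\sigma^\star$. This is the FDP bound.

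Each intersection in phase $j$ removes more than $\alpha|P_j|/4$ pairs, and fewer than $|P_j|/2$ pairs are removed before the last intersection. So the phase has at most $2/\alpha+1\le3/\alpha$ intersections. By (2), each removes at most $\kappa_j$ elements of $G_\gamma$. The total loss is at most $(3/\alpha)\sum_j\kappa_j\le k/2$. □

*Proof of Theorem 1.* Put $x_r=M/(\alpha k_r)$. Then $1+x_{r+1}=(1+x_r)^2$, so $k_{r+1}\le k_r/2$. By Proposition 3, the probability that some run with index at least $r$ violates (3) is at most $2\alpha k_r/(7m)$. Taking $r=0$ gives
$$\mathbb E\sup_t\mathrm{FDP}(R_t)\le\alpha/2+2\alpha/7\le\alpha.$$

Given $k\le m$, let $r$ be the first index with $k_r\le k$, and let $\tau_k$ be the completion time of run $r$. Then
$$\mathbb E\tau_k\lesssim\sum_{i\le r}B(k_i)\le2B(k_r)\le4B(k),$$
and
$$\mathbb E\sup_{t\ge\tau_k}|G_\gamma\setminus R_t|\le\frac k2+m\cdot\frac{2\alpha k}{7m}\le k.\qquad\square$$

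## E MATCHING LOWER BOUNDS

All outcomes in this appendix are $\pm1$. Write $\mathrm{kl}$ for binary relative entropy, and $N_h$ for the number of comparisons of $h$ in either direction.

We use Lemma 1 of Kaufmann et al. (2016). Consider two instances with mutually absolutely continuous outcome laws $\nu_h,\nu_h'$, an almost surely finite stopping time, and an event $\mathcal A$ determined by that time. Then, summing over unordered pairs,
$$\sum_h\mathbb E[N_h]\,\mathrm{KL}(\nu_h,\nu_h')\ge\mathrm{kl}(\Pr(\mathcal A),{\Pr}'(\mathcal A)).\tag{5}$$
For $\gamma\le1/2$, the divergence between the $\pm1$ laws with means $0$ and $\gamma$ is at most $\gamma^2$ in either direction.

*Proof of the lower bound in Theorem 2.* Let a procedure satisfy (1) on all strictly ordered instances, with $T<\infty$.

*Step 1 (construction).* Split the models into sets $I$ and $J$ with $|I|=\lfloor M/2\rfloor$, and let $n=|I||J|\ge m/4$. Put
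$$H=\min\big(|I|,\lfloor1/(10\alpha)\rfloor\big),\qquad g=\lceil|I|/H\rceil\le M/H,\qquad p=\max(1/g,\,20k/n)\le1.$$
Partition $I$ into nonempty groups $I_1,\dots,I_H$ of size at most $g$. A *cell* is a set $I_\ell\times\{j\}$ with $j\in J$.

Independently, turn each cell *on* with probability $1/2$, and *mark* each pair of $I\times J$ with probability $p$. Call the resulting configuration $\omega$. Let $G$ be the set of marked pairs in cells that are on. Let $O_\ell$ be the union of the cells of group $\ell$ that are off. The *base instance* $\mu^\omega$ has mean $\gamma$ on $G$, mean $-\gamma$ on the reversed pairs, and mean zero elsewhere.

*Step 2 (each group might be the reversed one).* Fix $\omega$ and $\ell$. List four blocks of models from best to worst:
$$I\setminus I_\ell,\qquad\{j:I_\ell\times\{j\}\text{ is off}\},\qquad I_\ell,\qquad\{j:I_\ell\times\{j\}\text{ is on}\}.$$
Refine this list to a strict total order $\sigma$. It contains $G$ and is disjoint from $O_\ell$. Give the pairs of $G$ mean $\gamma$, and give the other pairs of $\sigma$ mean $\zeta\in(0,\gamma)$. On this instance, (1) and the inequality $|R\setminus\sigma|\le m\,\mathrm{FDP}(R)$ give
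$$\mathbb E\tau\le T,\qquad\mathbb E|G\setminus R|\le k,\qquad\mathbb E|R\cap O_\ell|\le\alpha m.\tag{6}$$

Let $\zeta\to0$. For each finite $N$ and each function $\phi\ge0$, the expectations of $\min(\tau,N)$ and $\phi(R)\mathbf 1\{\tau\le N\}$ are continuous in the means. Letting $N\to\infty$ afterwards shows that (6) holds under $\mu^\omega$. It does so for every $\ell$, because $\mu^\omega$ does not depend on $\ell$.

From now on, draw $\omega$ at random and run the procedure on $\mu^\omega$. For $h\in I\times J$, let $x_h$ be the probability that $h\in R$, given that $h$ is marked and its cell is off. Define $y_h$ in the same way with the cell on. Let $\bar x,\bar y$ be their averages over $h$.

Marks in a cell that is off do not affect the instance. So (6) gives $n\bar x/2\le\alpha mH$ and $np(1-\bar y)/2\le k$. Hence
$$\bar x\le8\alpha H\le\frac45,\qquad1-\bar y\le b:=\frac{2k}{pn}\le\frac1{10}.\tag{7}$$

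*Step 3 (cost of searching a cell).* Let $n_h=\mathbb E[N_h\mid\text{the cell of }h\text{ is off}]$, so that $\sum_hn_h\le2T$. Fix a marked pair $h$ and all of $\omega$ except the state of its cell. Apply (5) from "off" to "on", with $\mathcal A=\{h\in R\}$. Average over the rest of $\omega$, using the joint convexity of $\mathrm{kl}$. This yields
$$\gamma^2\Big(n_h+p\sum_{h'\ne h\text{ in the cell of }h}n_{h'}\Big)\ge\mathrm{kl}(x_h,y_h).$$
Sum over $h$ and use $1+pg\le2pg$:
$$4pg\gamma^2T\ge n\,\mathrm{kl}(\bar x,\bar y)\ge n\,\mathrm{kl}(4/5,1-b)\gtrsim n\log(1/b).$$

Put $z=n/(20kg)$, so that $z\ge MH/(160k)$. If $z\le1$, then $pg=1/z$ and $b=1/10$. If $z>1$, then $pg=1$ and $b=1/(10z)$. In both cases,
$$T\gtrsim m\gamma^{-2}\log(1+z).\tag{8}$$
If $H=\lfloor1/(10\alpha)\rfloor$, then $H\ge1/(20\alpha)$, and (8) and (4) finish the proof.

*Step 4 (very small $\alpha$).* Otherwise $H=|I|$ and $g=p=1$, so each cell is a single marked pair. Applying (5) from "on" to "off" and averaging in the same way gives
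$$2\gamma^2T\ge n\,\mathrm{kl}(\bar y,\bar x).\tag{9}$$
For $a\le4/5$ we have $\mathrm{kl}(9/10,a)\gtrsim\log(1+1/a)$. So (7) and (9) give $T\gtrsim m\gamma^{-2}\log(1+1/(8\alpha H))$. Add this to (8), and use
$$\log(1+z)+\log\Big(1+\frac1{8\alpha H}\Big)\ge\log\Big(1+\frac M{1280\,\alpha k}\Big).$$
Inequality (4) finishes the proof. □

*Proof of Proposition 1.* For both lower bounds, use the construction above with $H=|I|$, whatever the value of $\alpha$. Then $g=p=1$.

*Assumption-free FDR.* The FDR guarantee now applies to $\mu^\omega$ itself, under which every claim in $\bigcup_\ell O_\ell$ is false. Hence $\bar x\le8\alpha\le4/5$. Steps 3 and 4 apply with $z\ge m/(80k)$ and give
$$T\gtrsim m\gamma^{-2}\log\big(1+m/(640\alpha k)\big)\gtrsim m\gamma^{-2}\log(m/(\alpha k)).$$

For the upper bound, probe every pair with $\eta=f=\alpha k/(2m)$. Report the flagged set if it has at least $k/2$ elements, and report $\varnothing$ otherwise. On any instance, the FDR is at most $2mf/k=\alpha$. The expected number of misses is at most $m\eta+k/2\le k$.

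*FWER.* The limit in Step 2 now gives $\Pr(R\cap O_\ell\ne\varnothing)\le\alpha$ under $\mu^\omega$, for every $\omega$ and $\ell$. For $h$ in group $\ell$, let
$$\mathcal A_h=\{h\in R,\ R\cap(O_\ell\setminus\{h\})=\varnothing\}.$$
Once the other cells are fixed, this is an event about $R$ alone. Redefine $x_h$ and $y_h$ as its probabilities given that $h$ is off and on, respectively. The derivation of (9) is unchanged.

Within a group, the events $\mathcal A_h\cap\{h\text{ is off}\}$ are disjoint, and each implies $R\cap O_\ell\neq\varnothing$. Therefore $\bar x\le2\alpha/|J|\le1/5$. Also $1-\bar y\le2k/n+\alpha\le1/5$. Inequality (9) gives $T\gtrsim m\gamma^{-2}\log(M/\alpha)$.

For $k\ge1$, probing every pair with $\eta=f=\alpha/m$ and reporting the flagged set attains this bound. □

## F POLYNOMIAL-TIME PROTOCOLS

For an $M\times M$ matrix $Y$, let $\|Y\|_{\max}$ be the minimum of $\max_i\|u_i\|\max_j\|v_j\|$ over factorizations $Y_{ij}=\langle u_i,v_j\rangle$. This is a norm, and its balls have semidefinite descriptions. Grothendieck's inequality states that
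$$|\langle A,Y\rangle|\le2\|Y\|_{\max}\max_{x,y\in\{\pm1\}^M}x^\top Ay.$$
We view vectors indexed by pairs as matrices with zero diagonal. Let $r^\star$ define $\sigma^\star$, and put $Y^\star_{ij}=\mathbf 1\{r^\star_i\le r^\star_j\}$.

**Lemma F.1 (Approximating the false claims).** *For $0<\varepsilon<1$ there is a $0/1$ matrix $Y^\circ\le Y^\star$ that differs from $Y^\star$ in at most $\varepsilon m$ entries and satisfies $\|Y^\circ\|_{\max}\le\Lambda:=1+\lceil\log_2(2/\varepsilon+1)\rceil$.*

*Proof.* Scan the tie classes in increasing order of score. Start a new block whenever adding the next class would take the current nonempty block above $\varepsilon M$ models. Each block is a single class or has size at most $\varepsilon M$. Any two consecutive blocks together have more than $\varepsilon M$ models, so there are at most $2/\varepsilon+1$ blocks.

Set $Y^\circ_{ij}=1$ if $i$ and $j$ are tied or if $i$ lies in an earlier block than $j$. The omitted entries lie inside blocks of size at most $\varepsilon M$, so there are at most $\varepsilon M^2/2\le\varepsilon m$ of them.

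The tie matrix has norm at most 1. Number the blocks in binary, and split the "earlier block" matrix according to the first bit at which the two numbers differ. Each piece has norm at most 1, since it factors through zero vectors and coordinate vectors indexed by the common prefix. The triangle inequality gives the bound. □

*Proof of Theorem 3(a).* We establish (3) with probability at least $1-\alpha k/(7m)$, which implies the two error conditions in (1). Put
$$a=\alpha/8,\qquad\delta=a/32,\qquad\varepsilon=\delta k/(4m),\qquad s_0=60\Lambda^2M/\delta^2,$$
and note that $\Lambda\lesssim L$.

Suppose first that $k<4s_0$. Probe every pair with $\eta=f=\alpha k/(7m^2)$ and report the flagged set. A union bound gives (3). In this range $M/(\alpha^2k)\gtrsim L^{-2}$, so $e^{2L}\ge m/(\alpha^2k)\gtrsim M/L^2$ and $\log M\lesssim L$. The cost is $\lesssim m\gamma^{-2}L\lesssim\alpha^{-1}L^3B(k)$.

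Now suppose $k\ge4s_0$. Let $q_h$ be the probability that $\mathrm{Probe}(h,\gamma,1/2,\varepsilon)$ flags $h$. Run stages $s=m,m/2,\dots$ for as long as $s>k/4$. Let $U$ be the set of unreported pairs, initially $\mathcal H$. We maintain the invariant $\sum_{h\in U}q_h\le s$. Within a stage, set $q$ to zero outside $U$.

*Step 1 (sampling).* Probe each pair of $U$ independently with probability $\rho=s_0/s\le1$. Let $Z_h=1/\rho$ if $h$ is flagged, and $Z_h=0$ otherwise. Then $\mathbb EZ=q$, the entries of $Z-q$ are bounded by $1/\rho$, and their variances sum to at most $s/\rho$.

For fixed sign vectors $x,y$, Bernstein's inequality gives
$$\Pr\Big(x^\top(Z-q)y>\frac{\delta s}{2\Lambda}\Big)\le\exp\Big(-\frac{\rho\delta^2s}{12\Lambda^2}\Big)=e^{-5M}.$$
Take a union bound over the $4^M$ choices and apply Grothendieck's inequality. With probability at least $1-e^{-3M}$, we have $|\langle Z-q,Y\rangle|\le\delta s$ whenever $\|Y\|_{\max}\le\Lambda$. Assume this event, and define
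$$\mathcal K=\{Y\in[0,1]^{M\times M}:\|Y\|_{\max}\le\Lambda,\ \langle Z,Y\rangle\le2\delta s\}.$$
Since $\langle q,Y^\circ\rangle\le\varepsilon m\le\delta s$, we have $Y^\circ\in\mathcal K$. Also, $\langle q,Y\rangle\le3\delta s$ for every $Y\in\mathcal K$.

*Step 2 (a fractional report).* Find $w\in[0,1]^U$ that maximizes
$$\Phi(w)=a\|w\|_1-\max_{Y\in\mathcal K}\langle w,Y\rangle$$
to within $\delta s$. The function is concave and $M$-Lipschitz, and its inner maximum is a bounded semidefinite program. Projected supergradient ascent therefore finds $w$ in polynomial time.

Comparison with $\Phi(0)=0$, together with Lemma F.1, gives
$$\langle w,Y^\star\rangle\le a\|w\|_1+2\delta s.$$
Next let $w'_h=w_h+q_h(1-w_h)$. Then $\Phi(w')\ge\Phi(w)+a\langle q,1-w\rangle-3\delta s$. Near-optimality of $w$ yields
$$\langle q,1-w\rangle\le4\delta s/a=s/8.$$

*Step 3 (rounding).* If $\|w\|_1<s/4$, report nothing in this stage. In that case $\sum_Uq_h\le3s/8$, so the invariant holds for the next stage.

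Otherwise $\langle w,Y^\star\rangle\le\frac54a\|w\|_1$. Report each $h\in U$ independently with probability $w_h$. By Chernoff bounds, each of the following fails with probability at most $e^{-\alpha s/200}\le e^{-3M}$:

- at least $\|w\|_1/2$ pairs are reported;
- at most $2a\|w\|_1$ of them are false;
- the unreported pairs have total $q$-mass at most $s/2$.

The stage then has FDP at most $4a=\alpha/2$ and preserves the invariant.

*Step 4 (merge).* There are at most $2M$ stages, so the total failure probability is at most $8Me^{-3M}\le1/M\le\alpha k/(7m)$. On success, the union of the disjoint stage reports has FDP at most $\alpha/2$. The remaining $q$-mass is at most $k/4$. Since $q_h\ge1/2$ on $G_\gamma$, at most $k/2$ of its elements are missed.

The expected cost is
$$\lesssim\sum_s\frac{s_0}s\,m\gamma^{-2}L\lesssim\frac{L^3mM}{\alpha^2k\gamma^2}\lesssim\alpha^{-1}L^3B(k),$$
where the last step uses $M/(\alpha k)\le1$. □

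*Proof of Theorem 3(b).* We use the additive approximation scheme for maximum acyclic subgraph (Frieze & Kannan, 1999; Arora et al., 2002). Given bounded weights on $\mathcal H$, a fixed $\varepsilon>0$ and a fixed failure probability, it finds in polynomial time a total order whose weight is within $\varepsilon M^2$ of the maximum.

Run part (a) with level $\alpha'=\alpha\beta^2/192$ and miss parameter $k/2$. This costs $O_{\alpha,\beta}(M/\gamma^2)$ comparisons in expectation. Except with probability $\alpha'\beta/14$, its output $R'$ satisfies $|R'\setminus\sigma^\star|\le\alpha'm$ and $|G_\gamma\setminus R'|\le k/4$.

Put $b=\alpha k/48$ and $\lambda=4/\beta$, and start with $P=\mathcal H$. Find a total order $\pi$ that maximizes
$$v(\pi)=|P\setminus\pi|-\lambda|R'\setminus\pi|$$
to within $b$. This is a maximum acyclic subgraph problem, because a pair is outside $\pi$ exactly when its reverse is inside. If $v(\pi)\ge b$, replace $P$ by $P\cap\pi$ and repeat. Otherwise stop. Return $P$ if $k/4\le|P|<m$, and return $\varnothing$ otherwise. The output is always a strict partial order.

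There are at most $m/b=O_{\alpha,\beta}(1)$ intersections. We can therefore arrange that part (a) and all the approximations succeed with probability at least $1-\alpha\beta/4$. Assume that they do.

The sets $P\setminus\pi$ removed in successive steps are disjoint, and each has size at least $\lambda|R'\setminus\pi|$. Hence the final $P$ satisfies $|R'\setminus P|\le m/\lambda=k/4$.

Write $\sigma^\star=\pi_+\cap\pi_-$, where the total orders $\pi_\pm$ break ties in opposite ways. At termination,
$$|P\setminus\pi_\pm|\le2b+\lambda\alpha'm=3b.$$
So $|P\setminus\sigma^\star|\le\alpha k/8$, and in particular $P\ne\mathcal H$. The output therefore has FDP at most $\alpha/2$ and misses at most $3k/4$ elements of $G_\gamma$. The failure event adds at most $\alpha\beta/4$ to the FDR and at most $\alpha k/4$ to the expected misses, which gives (1). □
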